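# A SHORT PROOF OF CONSISTENCY AND WEAK CONTINUITY FOR ROBUST PROJECTION PURSUIT ESTIMATORS AT ELLIPTIC DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the main theorem of Li and Chen on robust projection pursuit. The theorem concerns an elliptic distribution with known center, and a scale functional that is positive and weakly continuous at its one-dimensional projections. It says that the estimates of the dispersion matrix, its eigenvalues and its eigenprojections are strongly consistent and weakly continuous there. The eigenvalues may have any multiplicities, the directions may be found by maximizing or by minimizing, and ties may be broken in any way.

The proof takes a subsequential limit of all the estimated directions at once. One quadratic inequality then shows that the limit diagonalizes the dispersion matrix. There is no induction over the components, no uniform convergence, and no separate treatment of multiple eigenvalues.

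## 1. Introduction

Principal components can be found by optimizing the variance of a projection, one direction after another. Li and Chen ([8]; journal version [9]), following a suggestion of Huber [6], put a robust scale in place of the variance and obtained the robust PROJECTION PURSUIT (PP) estimator. Their main result is its consistency at elliptic densities ([8], Theorem 4.4), with weak continuity as a companion ([8], Theorem 5.1). The proof passes through four lemmas and three special cases of the spectrum, and builds rotations that carry each population constraint set onto its sample counterpart.

Several related results have appeared since. Asymptotic distributions are given in [4] and influence functions in [3]. Bali, Boente, Tyler and Wang [1] prove consistency in Hilbert space by induction over the components, assuming that the population directions are unique up to sign. Hallin, Nordhausen and Radojicic [5] treat another sequential procedure, also without ties, through an argmax theorem for feasible sets that converge in Hausdorff distance. The proofs in [1], [5] and [8] all control one direction before turning to the next. We show that for the theorem of Li and Chen this is unnecessary.

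Location is fixed at $0$ throughout. A SCALE FUNCTIONAL $S$ is a nonnegative function on a class of univariate distributions closed under positive rescaling, such that
$$S(\mathcal L(cY))=c\,S(\mathcal L(Y)),\qquad c>0 .$$
Here $\mathcal L(Y)$ is the law of $Y$. For $X\sim G$ in $R^p$, write $G^a=\mathcal L(a^TX)$.

Suppose that $S(G^a)$ is defined for every unit vector $a$. An orthogonal matrix $A=(a_1,\dots,a_p)$ is called a PP-FRAME of $G$ if it comes from the maximizing procedure,
$$S(G^{a})\le S(G^{a_i})\quad\text{for all unit } a\perp a_1,\dots,a_{i-1}\qquad(1\le i\le p),\tag{1.1}$$
or from the minimizing procedure,
$$S(G^{a})\ge S(G^{a_j})\quad\text{for all unit } a\perp a_{j+1},\dots,a_{p}\qquad(1\le j\le p).\tag{1.1'}$$
The associated estimates are
$$s_i=S(G^{a_i}),\qquad \Sigma(G)=\sum_{i=1}^p s_i^2\,a_ia_i^T.\tag{1.2}$$
Frames of both kinds exist whenever $a\mapsto S(G^a)$ is continuous on the unit sphere. They need not be unique, and our statements apply to every choice.

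We use two assumptions on the underlying distribution $F$.

**(E)** $F=\mathcal L(VZ)$, where $V$ is nonsingular, $\mathcal L(PZ)=\mathcal L(Z)$ for every orthogonal $P$, and the first coordinate of $Z$ satisfies $S(\mathcal L(Z_1))=1$.

**(C)** $S$ is weakly continuous at $F^a$ for every unit vector $a$.

The last condition in (E) is the normalization (3.6) of [8]. If $S(\mathcal L(Z_1))=c>0$, it is achieved by replacing $(V,Z)$ with $(cV,Z/c)$. Put $\Sigma=VV^T$. Let $\lambda_1\ge\dots\ge\lambda_p$ be its eigenvalues, and let $\Pi_\lambda$ be the orthogonal projection onto the eigenspace of $\lambda$. The hypotheses of [8] imply (E) and (C). They also include a density for $F$, which the main theorem does not need.

Section 2 concerns Huber's scale and is used only for that example. The whole proof of the main theorem consists of the two lemmas in Section 3 and Theorems 4.1 and 4.2 in Section 4. Section 5 reads off weak continuity and asymptotic affine equivariance, and Section 6 compares the argument with earlier ones. The breakdown calculations of [8] are a separate matter and are not treated.

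## 2. Huber's M-Estimator for Scale

Fix $k>0$ and $0<\beta<k^2$, and put
$$\chi(t)=\min(t^2,k^2)-\beta,\qquad \psi(s,H)=\int\chi(x/s)\,dH(x)\quad(s>0).$$
Huber's scale $S(H)$ is the root of $\psi(\cdot,H)$. We consider it on the class
$$\mathcal D=\{H: H\{0\}<1-\beta/k^2\}.$$
The following lemma is essentially Theorem 2.2 of [8]. We prove it by the usual bracketing of a monotone equation.

**LEMMA 2.1.** Assume that $H\in\mathcal D$. Then

(1) $\psi(\cdot,H)$ has exactly one root $S(H)$ in $(0,\infty)$;

(2) if $H_n\to H$ weakly, then $H_n\in\mathcal D$ for all large $n$, and $S(H_n)\to S(H)$.

*Proof.* (1) For any distribution $H$, the function $\psi(\cdot,H)$ is continuous and nonincreasing, with
$$\psi(0+,H)=k^2(1-H\{0\})-\beta,\qquad \psi(\infty,H)=-\beta .$$
The first limit is positive exactly when $H\in\mathcal D$, so a root exists. Suppose that $s<s'$ are both roots. We have $\chi(x/s)\ge\chi(x/s')$, with strict inequality for $0<|x|<ks'$, so this set is $H$-null. Then $\psi(s',H)=\psi(0+,H)>0$, a contradiction.

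(2) Let $s=S(H)$ and $0<\varepsilon<s$. By (1),
$$\psi(s-\varepsilon,H)>0>\psi(s+\varepsilon,H).$$
Since $\chi$ is bounded and continuous, the same inequalities hold for $H_n$ when $n$ is large. The first gives $H_n\in\mathcal D$, and the two together give $|S(H_n)-s|<\varepsilon$. ∎

Uniqueness of the root also shows that $S$ is a scale functional on $\mathcal D$.

## 3. Equivariance and Continuity of the Projections

We need two standard facts. The first is also the starting point of [8].

**LEMMA 3.1.** Assume (E). Then $S(F^a)^2=a^T\Sigma a$ for every unit vector $a$.

*Proof.* Choose an orthogonal $P$ whose first row is $a^TV/|V^Ta|$. Then $a^TVZ=|V^Ta|\,(PZ)_1$ has the law of $|V^Ta|\,Z_1$. Hence $S(F^a)=|V^Ta|$. ∎

**LEMMA 3.2.** Assume that $G_n\to G$ weakly and $a_n\to a$ in $R^p$. Then $G_n^{a_n}\to G^a$ weakly.

*Proof.* Let $X_n\sim G_n$, and write
$$a_n^TX_n=a^TX_n+(a_n-a)^TX_n .$$
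The first term converges in law to $G^a$. The second tends to $0$ in probability, because $X_n$ is bounded in probability. Adding such a term does not change the limit law (Slutsky's lemma; [2], Theorem 3.1). ∎

Taking $G_n=G$, we see that $G$ has PP-frames if $S$ is defined and weakly continuous at all its projections, as is assumed in [8].

## 4. Consistency at Elliptic Distributions

The constraints in (1.1) and (1.1') vary with $G$, but in the coordinates of the frame itself they are fixed. For instance, $Au\perp a_1,\dots,a_{i-1}$ means simply that $u_1=\dots=u_{i-1}=0$. We can therefore hold $u$ fixed and pass to the limit in the defining inequalities. We do this first for a nonrandom sequence of distributions.

**THEOREM 4.1.** Assume (E) and (C). Let $G_n\to F$ weakly, and let $A_n=(a_{1n},\dots,a_{pn})$ be any PP-frame of $G_n$, from either procedure. Let $s_{in}$ and $\Sigma_n$ be the estimates (1.2). Then, for every $i$ and every eigenvalue $\lambda$ of $\Sigma$,
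$$s_{in}\to\sqrt{\lambda_i},\qquad \sum_{j:\,\lambda_j=\lambda}a_{jn}a_{jn}^T\to\Pi_\lambda,\qquad \Sigma_n\to\Sigma.\tag{4.1}$$

*Proof.* It suffices to show that every subsequence has a further subsequence along which (4.1) holds. The orthogonal group is compact, so we may assume that all $A_n$ come from the same procedure and that $A_n\to B=(b_1,\dots,b_p)$, with $B$ orthogonal. Put $M=(m_{ij})=B^T\Sigma B$. By Lemma 3.2, (C) and Lemma 3.1,
$$S(G_n^{A_nu})^2\to S(F^{Bu})^2=u^TMu\qquad\text{for each unit vector }u.\tag{4.2}$$
In particular $s_{in}^2\to m_{ii}$.

Let $e_1,\dots,e_p$ be the standard basis, and fix $i<j$ and $t\in R$. For the maximizing procedure, take $u=(e_i+te_j)/\sqrt{1+t^2}$. Then (1.1) gives $S(G_n^{A_nu})\le s_{in}$, so $u^TMu\le m_{ii}$ by (4.2). For the minimizing procedure, take $u=(e_j-te_i)/\sqrt{1+t^2}$. Then (1.1') gives $S(G_n^{A_nu})\ge s_{jn}$, so $u^TMu\ge m_{jj}$. Written out, both inequalities read
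$$2t\,m_{ij}\le t^2\,(m_{ii}-m_{jj}).\tag{4.3}$$

Dividing by $|t|$ and letting $t\to0$ from either side gives $m_{ij}=0$. Taking $t=1$ then gives $m_{ii}\ge m_{jj}$. Thus $M$ is diagonal with nonincreasing diagonal entries. Since it is similar to $\Sigma$, it equals $\operatorname{diag}(\lambda_1,\dots,\lambda_p)$.

Hence $b_1,\dots,b_p$ is an orthonormal basis with $\Sigma b_i=\lambda_ib_i$, and
$$s_{in}^2\to\lambda_i,\qquad \sum_{j:\,\lambda_j=\lambda}a_{jn}a_{jn}^T\to\sum_{j:\,\lambda_j=\lambda}b_jb_j^T=\Pi_\lambda,\qquad \Sigma_n\to\sum_i\lambda_ib_ib_i^T=\Sigma .\qquad ∎$$

The main theorem of Li and Chen ([8], Theorem 4.4) follows by applying this to each sample path.

**THEOREM 4.2.** Assume (E) and (C). Let $F_n$ be the empirical distribution of the first $n$ terms of an independent sequence with common law $F$. Then, on a single event of probability one, (4.1) holds for every choice of PP-frames of the $F_n$, from either procedure. For measurable choices, (4.1) therefore also holds in probability.

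*Proof.* By Theorem 4.1, we need only the classical fact that $F_n\to F$ weakly with probability one [10]. We recall its proof. By the strong law, almost surely $F_n(W)\to F(W)$ for all of the countably many finite unions $W$ of open boxes with rational corners. Every open set $U$ is an increasing union of such sets, so $\liminf F_n(U)\ge F(U)$. This property of open sets is equivalent to weak convergence ([2], Theorem 2.1). ∎

For Huber's scale, the assumptions and the existence of the estimates can both be verified. This gives Theorem 4.5 of [8].

**THEOREM 4.3.** Assume that $S$ is Huber's scale and that $F=\mathcal L(VZ)$, where $V$ is nonsingular and $Z$ has a spherically symmetric density. Then (C) holds, and (E) holds after normalization. If $G_n\to F$ weakly, then $G_n$ has PP-frames of both kinds for all large $n$, and every choice of them satisfies (4.1). With probability one, this applies to $G_n=F_n$.

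*Proof.* The law of $Z_1$ and the laws $F^a$, $|a|=1$, have no atoms, so they lie in $\mathcal D$. Lemma 2.1 gives $S(\mathcal L(Z_1))>0$ and (C).

For all large $n$, we have $G_n^a\in\mathcal D$ for every unit $a$. Otherwise there would be, along a subsequence, unit vectors $a_n\to a$ with $G_n^{a_n}\notin\mathcal D$. But $G_n^{a_n}\to F^a\in\mathcal D$ by Lemma 3.2, which contradicts Lemma 2.1(2).

For these large $n$, the same two lemmas show that $a\mapsto S(G_n^a)$ is continuous on the sphere. So frames exist, and Theorems 4.1 and 4.2 apply. ∎

## 5. Qualitative Robustness

Theorem 4.1 was proved for arbitrary weakly convergent sequences. Weak continuity ([8], Theorem 5.1 and Corollary 5.1) therefore requires no second pass through the argument.

**THEOREM 5.1.** Assume (E) and (C). Then every PP-frame of $F$ gives
$$s_i=\sqrt{\lambda_i},\qquad \sum_{j:\,\lambda_j=\lambda}a_ja_j^T=\Pi_\lambda,\qquad \Sigma(F)=\Sigma .$$
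With the index sets $\{j:\lambda_j=\lambda\}$ held fixed, every version of these functionals is weakly continuous at $F$. In particular, this holds for Huber's scale at every elliptic density centered at $0$.

*Proof.* The identities follow from Theorem 4.1 with $G_n=F$ and a constant frame. Given these identities, (4.1) is the assertion of weak continuity. The last statement follows from Theorem 4.3. ∎

**COROLLARY 5.1.** Assume (E) and (C). Let $X\sim F$, and let $W$ be a nonsingular $p\times p$ matrix. Then $\Sigma(\mathcal L(WX))=W\Sigma(F)W^T$. For independent $X_1,X_2,\dots\sim F$, the estimates computed from any PP-frames of the samples $WX_1,\dots,WX_n$ converge almost surely to this matrix.

*Proof.* The law of $WX$ satisfies (E) with $WV$ in place of $V$. Its projections are positive rescalings of those of $F$, so it satisfies (C) as well. Apply Theorems 5.1 and 4.2. ∎

## 6. Some Comments

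(1) At a multiple eigenvalue, the individual vectors $a_{in}$ need not converge. In [8] this is handled by constructing, for each $n$ and $i$, a nearby population eigenvector and a rotation, and proving that the rotations tend to the identity. In Theorem 4.1, compactness supplies the eigenbasis $B$. It may depend on the subsequence, but the limits in (4.1) do not, so the multiplicities play no part in the argument.

(2) Convergence of the index is used only along the sequences $A_nu$ in (4.2). Thus we need neither the uniform convergence over the sphere used in [1] and [8], nor the convergence of feasible sets used in [5] and [8]. We do rely on finite dimension, so the argument does not replace the Hilbert space theory of [1].

(3) Jambulapati et al. [7] analyze successive approximate maximization of a quadratic form without eigenvalue gaps. Their Theorem 1 composes the guarantees for the individual steps by means of Cauchy's interlacing theorem. To use it here, one would first control the index uniformly, and afterwards convert bounds on captured variance into (4.1). Their approach gives error bounds, which our compactness argument does not.

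(4) The proof of Theorem 4.1 compares directions only within the planes spanned by two frame vectors, and vanishing errors disappear in the limit. Hence, under the same assumptions on $F$ and $G_n$, (4.1) holds for any orthogonal matrices $A_n$ such that
$$S(G_n^a)\le S(G_n^{a_{in}})+\varepsilon_n\quad\text{for all } i<j \text{ and all unit } a\in\operatorname{span}(a_{in},a_{jn}),$$
where $\varepsilon_n\to0$. At an elliptic distribution, consistency therefore does not require global optimization.

## 7. Acknowledgments

The estimator and the consistency and continuity theorems are due to Li and Chen [8]. Extracting a convergent subsequence of optimizers is a standard device in consistency proofs, and [8] applies it to one direction at a time. The step from (4.3) to a diagonal matrix is the classical variational argument for the spectral theorem. Wilf [11] proves that theorem by combining compactness of the orthogonal group with Jacobi's plane rotations.

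What is offered here is the application of these devices to the whole PP-frame, in its own coordinates. We do not know of an earlier proof of the theorem along these lines, although we have not been able to examine the proofs in [4] and [9].
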